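# Order-Optimal Rate Bounds for Linear Storage Codes with Many Repair Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally repairable code is robust if a failed node keeps $\zeta$ distinct repair groups of size at most $r$ after any $\Gamma$ further failures. Tebbi, Chan and Sung bounded the size of such codes by linear programming, and gave necessary conditions for them to have update cost $\delta$. We determine how large linear codes of this kind can be when repair groups are numerous, for fixed locality $r\ge2$ and fixed field size.

With no update constraint, we find the asymptotic maximum dimension at length $N$ when $N^{r-1}\ll\zeta\ll N^r$, $\Gamma=O(\zeta/N^{r-1})$ and the prescribed distance is $o(N)$. This dimension is $o(N)$, whereas the linear programme allows $(1-o(1))N$.

With update cost $\delta\le N$, and counting only minimal repair groups, the optimal rate is
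$$\Theta\Big(\frac1{\Gamma+1+\zeta/\delta^{r-1}}\Big)\quad\text{in general,}\qquad \Theta\Big(\frac1{\Gamma+1+\zeta/\delta^{r-2}}+\frac{\log 2\zeta}{\zeta^{1/(r-1)}}\Big)\quad\text{for projective codes with } r\ge3.$$
These formulas hold for $(\Gamma+1)^2\delta^{\rho-2}\le\zeta\le c\delta^\rho$ and prescribed distance at most $c\delta$. Here $c>0$ is a constant, and $\rho$ equals $r$ and $r-1$ respectively.

## 1. Introduction

A storage network protects its data by spreading redundancy over many nodes. The choice of code determines how much space the redundancy occupies, how many nodes are read when one node fails, and how many are rewritten when a file changes. Locally repairable codes [8] keep the second cost small by giving every node a *repair group* of at most $r$ helpers.

A repair group is of no use when one of its helpers is unavailable. Tebbi, Chan and Sung [20] therefore asked that every node keep $\zeta$ distinct, possibly overlapping, repair groups after any $\Gamma$ extra failures, and that the code correct $\beta$ erasures. They bounded the dimension $K$ of such a code of length $N$ by a linear programme. They also gave necessary conditions for a change in one source symbol to affect at most $\delta$ nodes. Their bounds are tight for two short codes, but do not show how the best rate depends on $\Gamma$, $\zeta$ and $\delta$.

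We determine this dependence when repair groups are numerous. All codes are linear, and the locality $r\ge2$ and field size $q$ are fixed. Our contributions are the following.

- We find the maximum dimension up to a factor $1+o(1)$ when $N^{r-1}\ll\zeta\ll N^r$, $\Gamma=O(\zeta/N^{r-1})$ and $\beta=o(N)$ (Theorem 4.1). In this range the optimal rate tends to $0$, while the linear programming bound on it tends to $1$ (Proposition 4.2).
- We prove a rate bound in terms of $\Gamma$, $\zeta$ and $\delta$ that is independent of the length (Theorem 5.6). It has a stronger form for *projective* codes with $r\ge3$, that is, codes with no zero or replicated symbols. When $\delta<N$, only minimal repair groups are counted, and this restriction is necessary.
- We construct codes that meet this bound up to a constant factor when $\delta\le N$, $\beta\le c\delta$ and $(\Gamma+1)^2\delta^{\rho-2}\le\zeta\le c\delta^\rho$. Here $\rho=r$ in general and $\rho=r-1$ for projective codes (Theorem 6.3). For fixed $\Gamma$, the lower restriction on $\zeta$ is not needed.

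The last two results show that minimal repair groups must be paid for in storage or in updates. For fixed $\beta$ and $\Gamma$ and growing $\zeta$, the least update cost that keeps the rate bounded away from zero has order $\zeta^{1/(r-1)}$. For projective codes with $r\ge3$ it has order $\zeta^{1/(r-2)}$.

Section 2 reviews related work and Section 3 gives the definitions. Section 4 treats the code size with no update constraint. Section 5 proves the bound involving the update cost, and Section 6 gives matching examples. Section 7 concludes.

## 2. Background and Related Works

Codes with several repair alternatives were studied by Pamies-Juarez, Hollmann and Oggier [17]. If every node has $t$ *disjoint* repair groups, the bound of Tamo and Barg [19] gives
$$\frac KN\le\prod_{j=1}^t\Big(1+\frac1{jr}\Big)^{-1}.$$
For robust codes this yields rate $O((\Gamma+1)^{-1/r})$, and it gains nothing from overlapping groups. Other linear programming bounds for codes with locality appear in [1, 10, 13]. Update cost and locality are studied together in [14, 15]. We know of no earlier tight trade-off between rate, update cost and the number of overlapping repair groups.

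The closest results concern codes with many short dual codewords. Dinur and Kaufman [5, Theorem 1.3] considered $(r+1)$-query locally testable codes of linear distance, with $MN^{r-1}$ tests per coordinate on average. They proved that the rate is $O(1/M)$. The case $\Gamma=0$, $\delta=N$ of our bound for general codes is the analogue of their theorem, and Theorem 4.1 finds the exact constant. They also used zero and repeated coordinates to increase the number of tests, as we do in Section 4.

For binary projective codes with $r=2$, the bound
$$K/N=O(\log(2\zeta)/\zeta)$$
follows from Ben-Sasson and Viderman [4]; see also Iceland and Samorodnitsky [9, Theorem 1.6]. For binary projective codes with $r\ge3$ and $\zeta=N^{r-1}/L$, the best bound known to us follows from Shkredov and Yekhanin [18, Theorem 3.6]:
$$K=O(L\log N).$$
For $L$ between a large constant and $N$, the case $\Gamma=0$, $\delta=N$ of Theorem 6.3 shows that the true maximum is
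$$K=\Theta\big(L+L^{1/(r-1)}\log N\big).$$
Our projective examples are related to the unions of cosets and of subspaces discussed in [18].

Our proofs use several known ideas. Bounding the dimension through a random set of coordinates is due to Katz and Trevisan [11]. Lemma 5.4 is a form of the entropy argument for two-query codes in [7]. Splitting a repair group into two parts follows [12, 2]. Spread families and maximal kernels are used as in [3], and the second moment calculation is of the kind found in [16]. Proposition 5.2 adapts the cluster counting of [6]. The main new step is Proposition 5.5. It shows that, modulo one small subspace, most repair groups of a projective code can spare a helper.

**Notation.** Let $\mathcal N=\{1,\dots,N\}$. Logarithms and entropies are natural, and $d_{\rm TV}$ is the total variation distance between the laws of two random variables. We write $a\ll b$ for $a=o(b)$. Implied constants depend only on $r$ and $q$ unless stated otherwise.

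## 3. Linear Robust Locally Repairable Codes

### 3.1. Linear Storage Codes

A storage code $\mathcal C$ is the row space of a $K\times N$ matrix $G$ of rank $K$ over $\mathbb F_q$, with columns $g_1,\dots,g_N$. For a source vector $a$, node $i$ stores $ag_i$. For $S\subseteq\mathcal N$, let $\langle S\rangle$ be the span of $\{g_j:j\in S\}$. The code is *projective* if no column is zero and no two columns are proportional.

### 3.2. Repair Groups

**Definition 3.1 (Repair group).** A repair group of node $i$ is a set $R\subseteq\mathcal N\setminus\{i\}$ with $|R|\le r$ such that
$$g_i=\sum_{j\in R}\lambda_jg_j\qquad\text{with all }\lambda_j\neq0. \tag{1}$$
It is *minimal* if no proper subset is a repair group of $i$, or equivalently if the columns indexed by $R$ are linearly independent.

Equation (1) says that $R\cup\{i\}$ is the support of a dual codeword.

**Definition 3.2 (Robust code [20]).** Let $0\le\Gamma<N$ and $\zeta\ge1$. An $(r,\beta,\Gamma,\zeta)$ robust code is a linear code with the following properties.

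1. For every node $i$ and every set of $\Gamma$ other nodes, at least $\zeta$ repair groups of $i$ avoid that set.
2. The minimum distance exceeds $\beta$.

## 4. Bounds on the Code Size

We begin with the quantity that the linear programme of [20] is designed to bound. For $\tau\ge0$, put
$$\phi(\tau)=\max_{0\le x\le1}\frac{(1-x)x^{r-1}}{1+\tau x^{r-1}}.$$
In particular, $\phi(0)=\frac1r(1-\frac1r)^{r-1}$.

**Theorem 4.1.** Let $N\to\infty$ and put $M=(r-1)!\,\zeta/N^{r-1}$. Suppose that $1\ll M\ll N$, $\Gamma=O(M)$ and $\beta=o(N)$. Then the largest dimension of an $(r,\beta,\Gamma,\zeta)$ robust code of length $N$ is
$$\big(\phi(\Gamma/M)+o(1)\big)\frac NM.$$

*Proof.* Since $\phi$ is continuous, we may pass to a subsequence and assume that $\Gamma/M\to\tau$.

*Construction.* Let $x\in(0,1)$ attain $\phi(\tau)$. Put
$$m=\Gamma+1+\Big\lceil\zeta\Big/\binom{\lfloor xN\rfloor-\Gamma}{r-1}\Big\rceil=(\tau+x^{1-r}+o(1))M,\qquad s=\Big\lfloor\frac{(1-x)N}m\Big\rfloor .$$
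Then $s\to\infty$ and $\beta/m=o(s)$. The Gilbert–Varshamov bound gives a linear code of length $s$, dimension $(1-o(1))s$ and distance greater than $\beta/m$. Repeat each of its symbols $m$ times, and let the remaining nodes, at least $xN$ of them, store zero.

A repeated symbol is repaired by another copy together with any $r-1$ zero nodes. By the choice of $m$, at least $\zeta$ such groups survive $\Gamma$ failures. A zero node is repaired by any $r$ other zero nodes, and $\Omega(N^r)\ge\zeta$ such groups survive. The distance exceeds $\beta$, and the dimension is $(\phi(\tau)+o(1))N/M$.

*Upper bound.* Fix $\varepsilon\in(0,1)$. Let $V$ be spanned by the vectors that occur at least $\varepsilon N$ times as columns, so that $\dim V\le1/\varepsilon$. Call node $j$ *inner* if $g_j\in V$ and *outer* otherwise. Let $xN$ be the number of inner nodes. Choose a set $I$ of $K-\dim V$ nodes whose columns are independent modulo $V$.

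Every repair group of a node $i\in I$ contains an outer node. Let $E_i$ be the number of its repair groups that contain at least two. We claim that
$$\sum_{i\in I}E_i=O(\sqrt\varepsilon\,N^r). \tag{2}$$

For each such group, single out two outer helpers $j,j'$. There are $O(N^{r-2})$ choices for the other helpers and for all the coefficients. Once these are fixed, (1) reads
$$\lambda g_j+\lambda'g_{j'}+w=g_i$$
with $\lambda,\lambda',w$ fixed, and the pair $(j,j')$ determines $i$. Form a bipartite graph on two copies of the outer nodes, joining $j$ to $j'$ if this equation holds for some $i\in I$.

Suppose that $g_{j_1}\neq g_{j_2}$ and that $j'$ is a common neighbour of $j_1$ and $j_2$. Then $\lambda(g_{j_1}-g_{j_2})=g_{i_1}-g_{i_2}$ for some $i_1,i_2\in I$. By independence, $j_1$ and $j_2$ determine the set $\{i_1,i_2\}$. Hence $g_{j'}$ has at most two possible values, and there are at most $2\varepsilon N$ common neighbours. Also, at most $\varepsilon N^2$ ordered pairs of outer nodes have equal columns. Therefore $\sum_{j'}\deg(j')^2\le3\varepsilon N^3$. By the Cauchy–Schwarz inequality the graph has at most $\sqrt{3\varepsilon}\,N^2$ edges, which proves (2).

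By (2), only $O(\varepsilon^{1/4}N/M)$ nodes of $I$ have $E_i>\varepsilon^{1/4}\zeta$. Consider any other $i\in I$. Let $P_i$ be the set of nodes $j\ne i$ whose columns are nonzero multiples of $g_i$ modulo $V$. A repair group of $i$ with exactly one outer node consists of a node of $P_i$ and at most $r-1$ inner nodes. The number of sets of at most $r-1$ inner nodes is $yN^{r-1}/(r-1)!$, where $y=x^{r-1}+O(1/N)$.

Let $\Gamma$ nodes fail, as many as possible from $P_i$. At least $(1-\varepsilon^{1/4})\zeta$ groups with exactly one outer node must survive, so
$$|P_i|\ge\Gamma+(1-\varepsilon^{1/4})M/y.$$
The sets $P_i$ are disjoint and lie among the $(1-x)N$ outer nodes. Consequently
$$K\le\frac1\varepsilon+\Big(\frac{\phi(\tau)}{1-\varepsilon^{1/4}}+O(\varepsilon^{1/4})+o(1)\Big)\frac NM .$$
Since $N/M\to\infty$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

The programme of [20, Theorem 4.2] maximises $\sum_t\binom Nta_t$. Its constraints are $a_0=1$, $a_1=\dots=a_\beta=0$, non-negativity of $(a_t)$ and of its MacWilliams transform $(b_t)$, and
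$$\sum_{t=1}^r\binom{N-1-\Gamma}tb_{t+1}\ge\zeta(q-1)\sum_{t=0}^N\binom Nta_t. \tag{3}$$
A linear code $\mathcal C$ with weight distribution $(A_t)$ and dual weight distribution $(A_t^\perp)$ corresponds to $a_t=A_t/\binom Nt$ and $b_t=|\mathcal C|A^\perp_t/\binom Nt$.

**Proposition 4.2.** If $\zeta=o(N^r)$, $\Gamma\le N/2$ and $\beta=o(N)$, then the value of this programme is at least $q^{(1-o(1))N}$.

*Proof.* Choose $z=o(N)$ with $\binom{N-1-\Gamma}r\binom z{r+1}\ge\zeta\binom N{r+1}$. Take a linear code of length $N-z$, distance greater than $\beta$ and dimension $(1-o(1))N$, and append $z$ zero coordinates. Then $A^\perp_{r+1}\ge(q-1)\binom z{r+1}$, so the term $t=r$ alone gives (3). The other constraints hold for every linear code of distance greater than $\beta$. ∎

**Remark 1.** For $r=3$, $\Gamma=0$, $\beta=o(N)$ and $\zeta\sim N^{5/2}$, the maximum dimension is $(\frac2{27}+o(1))\sqrt N$. The programme allows $(1-o(1))N$.

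## 5. Cost for Update

### 5.1. Update Model and Code Definition

Changing one source symbol changes the nodes in the support of the corresponding row of $G$. As in [20], the *update cost* is the largest weight of a row of $G$. The source symbols need not be stored themselves.

**Definition 5.1.** Let $1\le\delta\le N$. An $(r,\beta,\Gamma,\zeta,\delta)$ storage code is a code with update cost at most $\delta$ that satisfies Definition 3.2 when only minimal repair groups are counted.

**Remark 2.** Without minimality, the update cost places no limit on $\zeta$. Store each source symbol twice and let half of the nodes store zero. This code has rate $1/4$, update cost $2$ and $\Omega(N^{r-1})$ repair groups per node. The two examples of [20] have dual distance $r+1=4$, so they are projective and all their repair groups are minimal.

We treat two cases together. In the *general case*, put $\theta=0$. In the *projective case*, the code is required to be projective, $r\ge3$, and we put $\theta=1$. Define
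$$\rho=r-\theta\ge2,\qquad\Delta=\Gamma+1+\frac\zeta{\delta^{\rho-1}},\qquad B=r!\,q^{\theta r}.$$
Let $\mathcal R_i$ be the family of minimal repair groups of node $i$. When $\delta=N$, we also allow $\mathcal R_i$ to be the family of all its repair groups.

**Proposition 5.2.** Suppose that the update cost is at most $\delta$. Then every set $S\subseteq\mathcal N\setminus\{i\}$ of size $s\le\rho$ lies in at most $B\delta^{\rho-s}$ members of $\mathcal R_i$.

*Proof.* We prove the bound $F_s=q^{\theta r}\delta^{\rho-s}\rho!/s!$ by downward induction on $s$.

Let $s=\rho$. In the general case, the only candidate is $S$ itself. In the projective case, any other candidate is $S\cup\{j\}$ with $g_j\in\langle S\cup\{i\}\rangle$. This space contains at most $q^r-1$ columns.

Now let $s<\rho$. If $\delta=N$, the count is at most $1+(N-1)F_{s+1}\le F_s$. Otherwise the groups are minimal. If the columns of $S\cup\{i\}$ are dependent, then $S$ is the only possible minimal group containing $S$.

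If they are independent, choose $s+1$ rows of $G$ in which they form a nonsingular matrix. For a repair group $R\supseteq S$, the vector
$$g_i-\sum_{j\in S}\lambda_jg_j=\sum_{j\in R\setminus S}\lambda_jg_j$$
is nonzero in one of these rows. So $R\setminus S$ meets the union of their supports, which has at most $(s+1)\delta$ nodes. The count is therefore at most $(s+1)\delta F_{s+1}=F_s$. ∎

### 5.2. Removing One Helper

A random set $U\subseteq\mathcal N$ is *$p$-spread* if $\Pr(S\subseteq U)\le p^{|S|}$ for every set $S$. Suppose that $|U|\le r$ always, that $U$ is $\varepsilon p$-spread, and that $U'$ is an independent copy of $U$. Then
$$\mathbb E\,p^{-|U\cap U'|}\le\mathbb E\sum_{S\subseteq U}p^{-|S|}\Pr(S\subseteq U')\le(1+\varepsilon)^r. \tag{4}$$

**Lemma 5.3.**

(a) Let $0<p\le1$, and let $U$ be $p$-spread with $|U|\le r$. Let $W$ contain each node independently with probability $p$. With probability at least $2^{-r}$, the set $W$ contains a possible value of $U$.

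(b) Let $0<p\le1/q$. Let $Z\in\mathbb F_q^N$ have independent coordinates, each taking every nonzero value with probability $p$. Let $u$ be a random vector, independent of $Z$, whose support has size at most $r$ and is $\frac p{5r}$-spread. Then $d_{\rm TV}(Z+u,Z)\le1/4$.

*Proof.* (a) Put $X=\mathbb E_U[p^{-|U|}\mathbf 1\{U\subseteq W\}]$. Then $\mathbb EX=1$, and $\mathbb EX^2=\mathbb E\,p^{-|U\cap U'|}\le2^r$ by (4). The Cauchy–Schwarz inequality gives $\Pr(X>0)\ge2^{-r}$.

(b) Let $\pi$ be the law of one coordinate of $Z$, so that $\pi(a)\ge p$ for all $a\in\mathbb F_q$. Let $u'$ be an independent copy of $u$. The $\chi^2$-divergence of $Z+u$ from $Z$ satisfies
$$1+\chi^2=\mathbb E\prod_{j=1}^N\sum_{a\in\mathbb F_q}\frac{\pi(a-u_j)\pi(a-u'_j)}{\pi(a)}.$$
The $j$th factor equals $1$ if $u_j=0$ or $u'_j=0$, and is at most $1/p$ otherwise. By (4), $\chi^2\le e^{1/5}-1<1/4$. Hence $d_{\rm TV}\le\frac12\sqrt{\chi^2}\le\frac14$. ∎

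**Lemma 5.4.** Let $Y$ be a random vector in $\mathbb F_q^K$. The vectors $v$ with $d_{\rm TV}(Y+v,Y)\le1/2$ span a space of dimension at most $4H(Y)$.

*Proof.* A distribution $\nu$ on $\mathbb F_q$ with largest mass $\nu_*$ satisfies
$$\sum_a\min\{\nu(a),\nu(a+1)\}\le2(1-\nu_*)\le-2\log\nu_*\le2H(\nu).$$
Take independent vectors $v_1,\dots,v_m$ with the stated property and extend them to a basis. Let $Y_1,\dots,Y_K$ be the coordinates of $Y$ in this basis. For $j\le m$, apply the inequality to the law of $Y_j$ given the other coordinates $Y_{-j}$, and take the average. This gives
$$\tfrac12\le1-d_{\rm TV}(Y+v_j,Y)\le2H(Y_j\mid Y_{-j}).$$
By the chain rule, $H(Y)\ge\sum_jH(Y_j\mid Y_{-j})\ge m/4$. ∎

Given a subspace $V\subseteq\mathbb F_q^K$, call $R\in\mathcal R_i$ *good* if
$$g_i\in V+\langle T\rangle\quad\text{for some }T\subseteq R\text{ with }|T|\le\rho. \tag{5}$$
Sets of size at most $\rho$ are the ones that Proposition 5.2 controls.

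**Proposition 5.5.** There is a subspace $V$ with
$$\dim V=O\big(\theta N\zeta^{-1/\rho}\log2\zeta\big)$$
such that, for every node $i$, fewer than $\zeta/2$ members of $\mathcal R_i$ fail to be good.

*Proof.* In the general case take $V=0$, and every group is good. In the projective case, put
$$\kappa=(\zeta/2)^{1/\rho},\qquad p=5rBq^r/\kappa.$$
If $p>1/q$, then $\zeta=O(1)$ and we take $V=\mathbb F_q^K$. Otherwise let $Z$ be as in Lemma 5.3(b), and put $Y=GZ$. Let $V$ be the space of Lemma 5.4. Then
$$\dim V\le4H(Z)\le4Nqp\,(1+\log(1/p)),$$
which is of the required order.

Suppose that the family $\mathcal B\subseteq\mathcal R_i$ of groups that are not good has at least $\zeta/2=\kappa^\rho$ members. Each of them has size exactly $r=\rho+1$. Let $d(T)$ be the number of members of $\mathcal B$ that contain $T$. Choose $T$ maximal under inclusion subject to
$$|T|\le\rho-1,\qquad d(T)\ge\kappa^{\rho-|T|}.$$
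Such a set exists because the empty set qualifies. For every nonempty $S$ disjoint from $T$ with $|S|+|T|\le\rho$, we have
$$d(T\cup S)\le B\kappa^{\rho-|T|-|S|}. \tag{6}$$
This follows from maximality if $|S|+|T|<\rho$, and from Proposition 5.2 if $|S|+|T|=\rho$.

Fix an equation (1) for each member of $\mathcal B$ that contains $T$. At least $q^{-r}d(T)$ of these equations have the same coefficients on $T$. Let $R$ be uniform among the corresponding groups, independently of $Z$. For the sets $S$ in (6),
$$\Pr(S\subseteq R)\le Bq^r\kappa^{-|S|}\le\Big(\frac p{5r}\Big)^{|S|}. \tag{7}$$

The vector $v=g_i-\sum_{j\in T}\lambda_jg_j$ does not depend on $R$. The set $R\setminus T$ has $\rho+1-|T|\ge2$ elements. Split it into its smallest element and the rest, and write accordingly
$$v=Gu_1+Gu_2,$$
where the supports of $u_1$ and $u_2$ are the two parts. Each part has at most $\rho-|T|$ elements, so both are $\frac p{5r}$-spread by (7).

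Applying $G$ cannot increase total variation distance. Lemma 5.3(b) therefore gives
$$d_{\rm TV}(Y+Gu_1,Y)\le\tfrac14,\qquad d_{\rm TV}(Y-Gu_2,Y)\le\tfrac14 .$$
Since $Y+Gu_1=(Y-Gu_2)+v$, the triangle inequality gives $d_{\rm TV}(Y+v,Y)\le1/2$. Thus $v\in V$ and $g_i\in V+\langle T\rangle$. This makes $R$ good, a contradiction. ∎

### 5.3. The Rate Bound

**Theorem 5.6 (Necessary condition).** In both the general and the projective case, every $(r,\beta,\Gamma,\zeta,\delta)$ storage code satisfies $\zeta\le B\delta^\rho$ and
$$\frac KN=O\left(\frac1\Delta+\sqrt{\frac{\delta^{\rho-2}}\zeta}+\theta\,\frac{\log2\zeta}{\zeta^{1/\rho}}\right). \tag{8}$$
When $\delta=N$, the same holds if all repair groups are counted.

*Proof.* The first claim is Proposition 5.2 with $S=\varnothing$. For the second, we may assume $N\ge2$. Let $V$ be as in Proposition 5.5, and fix a node $i$. At least $\zeta/2$ good members of $\mathcal R_i$ avoid any $\Gamma$ other nodes.

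Let $\mathcal P$ be the polytope of distributions on the good members that give each one mass at most $2/\zeta$. Let $w$ be any probability distribution on $\mathcal N\setminus\{i\}$. Outside the $\Gamma$ nodes of largest weight, every node has weight at most $1/(\Gamma+1)$. The uniform distribution on the good groups avoiding those $\Gamma$ nodes lies in $\mathcal P$, and it satisfies
$$\sum_jw_j\Pr(j\in R)\le\frac r{\Gamma+1}.$$
By the minimax theorem, one distribution in $\mathcal P$ has $\Pr(j\in R)\le r/(\Gamma+1)$ for all $j$ simultaneously.

Draw $R$ from this distribution, and let $T\subseteq R$ be as in (5). Put $\Lambda=2B\delta^\rho/\zeta$, so that $\Lambda\ge1$. Proposition 5.2 gives $\Pr(S\subseteq T)\le\Lambda\delta^{-|S|}$ for $|S|\le\rho$, and larger sets have probability zero. Hence
$$\Pr(j\in T)\le\min\Big\{\frac r{\Gamma+1},\frac\Lambda\delta\Big\}\le\frac{4B}\Delta,\qquad \Pr(S\subseteq T)\le\Big(\frac{\sqrt\Lambda}\delta\Big)^{|S|}\quad\text{for }|S|\ge2 .$$
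So $T$ is $p$-spread for $p=4B/\Delta+\sqrt\Lambda/\delta$, which does not depend on $i$. If $p>1$, then (8) is trivial.

Otherwise, let $W$ contain each node independently with probability $p$. By Lemma 5.3(a) and (5), each column of $G$ lies in $V+\langle W\rangle$ with probability at least $2^{-r}$. Fix $K$ independent columns. At most $\dim V+|W|$ of them lie in this space. Taking expectations gives
$$2^{-r}K\le\dim V+pN,$$
which proves (8). ∎

## 6. Optimal Examples and Discussion

We now construct codes that match (8). Two facts will be used.

**Lemma 6.1.** There is an absolute constant $s_0$ such that, for every prime power $Q$ and every $s\ge s_0$, some projective code over $\mathbb F_Q$ has length $s$, dimension $\lceil s/10\rceil$ and distance at least $s/10$.

*Proof.* Choose the generator matrix uniformly at random. Some nonzero message is encoded with weight less than $s/10$ with probability at most
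$$Q^{s/10+1}\binom s{\lfloor s/10\rfloor}Q^{-9s/10}\le Q^{1-0.3s}.$$
Some two columns are dependent with probability at most $s^2Q^{1-s/10}$. The sum is less than $1$ for large $s$, uniformly in $Q$. ∎

We call such a code an *outer code*. Next, let $\mathcal H_t$ consist of one nonzero vector from each one-dimensional subspace of $\mathbb F_q^t$. These vectors are the columns of the simplex code, whose nonzero words have weight $q^{t-1}$.

**Lemma 6.2.** Let $q^t\ge2rq^r(\Gamma+1)$, let $2\le b\le r$, and let $v\in\mathbb F_q^t$ be nonzero. Delete at most $\Gamma$ vectors from $\mathcal H_t$. Then at least $q^{t(b-1)}/(2\,b!)$ independent $b$-sets of remaining vectors represent $v$ with all coefficients nonzero. None of these sets contains a multiple of $v$.

*Proof.* Choose $y_1,\dots,y_{b-1}$ uniformly and independently in $\mathbb F_q^t$, and put $y_b=v-\sum_{j<b}y_j$. The vectors $y_1,\dots,y_b$ are dependent exactly when $v,y_1,\dots,y_{b-1}$ are, which has probability at most $q^{r-t}$. Each $y_j$ is uniform, so it is a nonzero multiple of a deleted vector with probability at most $\Gamma q^{1-t}$.

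Thus at least half of the $q^{t(b-1)}$ choices give a set of the required kind. Representations by an independent set are unique. So each set arises at most $b!$ times and, as $b\ge2$, contains no multiple of $v$. ∎

In the examples we assume that
$$\beta\le c_0\delta,\qquad\Gamma+1\le c_0\delta,\qquad\zeta\le c_0\delta^\rho, \tag{9}$$
and we put $m=\lceil A\Delta\rceil$. The constant $A$ is chosen large first, and $c_0>0$ is then chosen small. In particular, $\delta$ is large and $m/\delta$ is as small as we wish. Each example has length $n\le\delta$, so its update cost is automatically at most $\delta$.

**Example 1 (General case, rate $\Omega(1/\Delta)$).** Let $\delta/6\le n\le\delta$ and $s=\lfloor n/(4m)\rfloor$, so that $sm\ge n/8$. Let $x_1,\dots,x_s$ be the columns of an outer code over $\mathbb F_q$. Let $f_1,\dots,f_{r-1}$ be a basis of $\mathbb F_q^{r-1}$, and let $f$ be their sum.

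For each $\ell\le s$, take $m$ copies of the column $(x_\ell,0)$ and $m$ copies of $(x_\ell,f)$. Divide the remaining nodes as evenly as possible among the columns $(0,f_j)$. Each of these gets at least $n/(2r)$ copies.

For every $\ell$, the $r+1$ vectors
$$(x_\ell,0),\ (x_\ell,f),\ (0,f_1),\ \dots,\ (0,f_{r-1})$$
form a minimal dependent set. After $\Gamma$ failures, at least half of the copies of each vector survive. A node with first component $x_\ell$ therefore keeps at least $\frac m2(\frac n{4r})^{r-1}$ minimal repair groups. Every other node keeps at least $s(\frac m2)^2(\frac n{4r})^{r-2}$. Both numbers are $\Omega(m\delta^{r-1})$ with a constant independent of $A$, so they are at least $\zeta$.

A message whose second component is nonzero has weight at least $n/(2r)$. Any other nonzero message has weight at least $2ms/10\ge n/40$. So the distance exceeds $\beta$, and the dimension is at least $s/10=\Omega(n/\Delta)$.

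**Example 2 (Projective case, rate $\Omega(1/\Delta)$).** Let $\delta/6\le n\le\delta$, and let $t$ be the largest integer with $q^t\le n/2$. Take the columns $(0,h)$ for $h\in\mathcal H_t$. Divide the remaining nodes into $s$ classes with sizes between $m$ and $2m$, so that $sm\ge n/4$.

Let $x_1,\dots,x_s$ be the columns of an outer code over $\mathbb F_q$. Give the nodes of class $\ell$ columns $(x_\ell,h)$ with distinct $h\in\mathbb F_q^t$. This is possible because $2m\le q^t$. The resulting code is projective because the outer code is.

After $\Gamma$ failures, a node $(x_\ell,h)$ has at least $m/2$ surviving classmates $(x_\ell,h')$. For each of them, apply Lemma 6.2 with $v=h-h'$ and $b=r-1$. This gives $\Omega(m\delta^{r-2})$ minimal repair groups in total, with a constant independent of $A$, and hence at least $\zeta$. For a node $(0,h)$, the lemma with $v=h$ and $b=r$ gives $\Omega(\delta^{r-1})\ge\zeta$ minimal groups.

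As in Example 1, the distance is at least $\min\{q^{t-1},ms/10\}$, which exceeds $\beta$. The dimension is at least $s/10=\Omega(n/\Delta)$.

**Example 3 (Projective case, logarithmic term).** Let $\delta/3\le n\le\delta$ and $\eta=\Gamma+1+\zeta^{1/\rho}$. Let $t$ be the least integer with $q^t\ge A\eta$, and put $s=\lfloor n/(2|\mathcal H_t|)\rfloor$. By (9), $s\ge s_0$. Take an outer code of length $s$ over $\mathbb F_{q^t}$, and encode each symbol by the $q$-ary simplex code of dimension $t$.

Any two outer symbols take all pairs of values, so the concatenated code is projective. Its distance is at least $sq^{t-1}/10\ge n/80>\beta$. Lemma 6.2 with $b=r$, applied within one block, gives each node at least $q^{t\rho}/(2\,r!)\ge\zeta$ surviving minimal groups.

The length is at most $n/2$. A direct sum with a code from Example 2 brings it to exactly $n$. The dimension is at least
$$\frac{ts}{10}+\Omega\Big(\frac n\Delta\Big)=\Omega\Big(\frac{n\log2\eta}\eta+\frac n\Delta\Big).$$

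Together with Theorem 5.6, these examples determine the optimal rate.

**Theorem 6.3 (Optimal rate).** Consider either the general case ($\theta=0$, $\rho=r\ge2$) or the projective case ($\theta=1$, $\rho=r-1\ge2$). There is a constant $c>0$ with the following property. Suppose that $\delta\le N$, $\beta\le c\delta$ and
$$(\Gamma+1)^2\delta^{\rho-2}\le\zeta\le c\delta^\rho. \tag{10}$$
Then the largest rate of an $(r,\beta,\Gamma,\zeta,\delta)$ storage code of length $N$ is
$$\Theta\left(\frac1{\Gamma+1+\zeta/\delta^{\rho-1}}+\theta\,\frac{\log2\zeta}{\zeta^{1/\rho}}\right).$$
When $\delta=N$, the same holds if all repair groups are counted. For fixed $\Gamma$, the left inequality in (10) can be dropped, with $c$ and the implied constants also depending on $\Gamma$.

*Proof.* Take $c=c_0^2$. Then (9) holds. Moreover $(\Gamma+1)^\rho\le(\Gamma+1)^2\delta^{\rho-2}\le\zeta$, so $\eta=\Theta(\zeta^{1/\rho})$.

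Split $N$ into $\lceil N/\delta\rceil$ nearly equal parts. Each lies between $\delta/3$ and $\delta$. Take the direct sum of codes of these lengths, from Example 1 in the general case and from Example 3 in the projective case. Direct sums preserve projectivity, the minimal repair groups, and the bounds on distance and update cost. This proves achievability.

Conversely, (10) shows that $\sqrt{\zeta/\delta^{\rho-2}}$ is at least $\Gamma+1$ and at least $\zeta/\delta^{\rho-1}$. The middle term of (8) is therefore at most $2/\Delta$, and Theorem 5.6 gives the matching bound. For $\delta=N$, that theorem also covers the count of all repair groups.

Finally, fix $\Gamma$. For small enough $c$, the condition $1\le\zeta\le c\delta^\rho$ forces $\Gamma+1\le c_0\delta$. Also $\eta=\Theta(\zeta^{1/\rho})$, so achievability is unchanged. If the left inequality in (10) fails, then $\Delta=O(1)$, and the trivial bound $K/N\le1$ suffices. ∎

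**Remark 3.** Take $r=3$, as in the examples of [20], and fix $\beta$ and $\Gamma$. For $\zeta\le c\delta^2$ and large $\delta\le N$, the optimal rate of projective codes has order
$$\min\{1,\delta/\zeta\}+\frac{\log2\zeta}{\sqrt\zeta}.$$
It is of constant order up to $\zeta\approx\delta$ and then decreases as $\delta/\zeta$. The second term dominates once $\zeta$ exceeds about $(\delta/\log\delta)^2$.

**Remark 4.** For growing $\Gamma$, the left inequality in (10) cannot be dropped. Let $q=r=2$ and $\theta=0$, where it reads $(\Gamma+1)^2\le\zeta$. Repeat each symbol of the simplex code of length $n=2^t-1$ exactly $m$ times, with $4\mid m$. Each node has $m^2(n-1)/2$ minimal groups of size two, and one failure destroys at most $m$ of them. We may therefore take $\Gamma=m(n-1)/4$ and $\zeta=m^2(n-1)/4$. Direct sums of this code have rate $t/(mn)$. For large $t$, this exceeds $1/\Delta$ by a factor $\Omega(\log(\Gamma^2/\zeta))$.

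## 7. Conclusion

We studied linear robust locally repairable codes with many repair groups, for fixed locality and field size. In the range of Theorem 4.1 we found the maximum dimension asymptotically, and showed that the linear programme of [20] gives no nontrivial asymptotic rate bound there. In the range of Theorem 6.3 we determined, up to constant factors, the trade-off between rate, update cost, extra failures and the number of minimal repair groups, both for general and for projective codes.

We have not determined the best constants in Theorem 6.3, or the trade-off for codes of larger dual distance. We also leave open the case of growing $\Gamma$ with $\zeta$ below the range (10). That case includes, at $\zeta=1$ and $\Gamma$ proportional to $N$, the problem of the largest dimension of a linear locally correctable code.
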